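# On the exceptional rational caps of the hyperspherical Rothman test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rothman test of uniformity on the hypersphere $\Omega_q$ compares observed and expected counts in all caps of relative area $t$. On the circle, it is not omnibus for any rational $t$. We study how far the opposite holds when $q\ge2$ and $t\neq1/2$ is rational. The test is shown to be omnibus if $q$ is odd, if $t$ has an even denominator, or if $t$ is a unit fraction. It is not always omnibus: up to the symmetry $t\mapsto1-t$, the only exception with denominator below $3^{21}$ is $t=17/81$ on $\Omega_6$. Our main result is a lower bound: such a test can miss the spherical harmonics of degree $k$ only if $q\ge k^{c_0k}$, where $c_0>0$ is absolute. We deduce that all but $O(\log^5Q)$ of the exceptions in dimensions up to $Q$ belong to two explicit infinite families.

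**Keywords:** Directional data; Gegenbauer polynomials; Omnibus tests; Spherical caps; Uniformity.

## 1 Introduction

Let $\mathbf X_1,\ldots,\mathbf X_n$ be independent observations from a distribution $\mathrm P$ on $\Omega_q:=\{\mathbf x\in\mathbb R^{q+1}:\mathbf x'\mathbf x=1\}$, and let $\nu_q$ be the uniform distribution. A test of
$$\mathcal H_0:\mathrm P=\nu_q\quad\text{vs.}\quad\mathcal H_1:\mathrm P\neq\nu_q$$
is *omnibus* if it is consistent against every alternative with a square-integrable density.

García-Portugués, Navarro-Esteban and Cuesta-Albertos (2020), henceforth GNC, introduced the projected-ecdf class of uniformity tests. Every statistic in this class is a mixture of extensions of the statistic of Rothman (1972), which uses caps of a single area $t$. GNC showed that the Rothman test is omnibus unless $t$ belongs to a certain countable set. On the circle, this set consists of the rationals. For $q\ge2$ they noted that it contains $1/2$, and left its description in terms of zeros of Gegenbauer polynomials. Their criterion has infinitely many conditions, so it does not directly settle any given case, including the value $t=1/3$ used in their simulations and applications.

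The existence of exceptional caps goes back to Ungar (1954) and Schneider (1970). Their arithmetic has been studied in terms of the angular radius (Rubin, 2000; Bilyk et al., 2023), whereas the test is indexed by the area. Restrictions on Gegenbauer zeros with rational squares appear in Bannai and Damerell (1979), Render (2013), and Bannai et al. (2025). Recently, Deng (2026) proved Stieltjes' irreducibility conjecture for Legendre polynomials. Nguyen-Dang (2026) extended the method to Jacobi polynomials, and his irreducibility theorem for first derivatives of Legendre polynomials implies the case $q=2$ of our results.

We treat rational areas in all dimensions simultaneously. Here the relevant polynomials can have rational zeros, and the task is to limit them uniformly in $q$. We prove that their degree is $O(\log q/\log\log q)$. We know of no earlier bound of this kind.

Section 2 reduces the problem to rational zeros and constructs non-omnibus tests. Section 3 gives the omnibusness results, the lower bound, and the count of exceptions. Section 4 discusses what remains open. Proofs are collected in the appendices.

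## 2 Rothman tests with a rational cap area

### 2.1 Missed degrees

Let $F_q$ be the distribution function of $\boldsymbol\gamma'\mathbf X$ for $\mathbf X\sim\nu_q$ and $\boldsymbol\gamma\in\Omega_q$. Its density is proportional to $(1-x^2)^{q/2-1}$. For $t\in(0,1)$, let $N_n(\boldsymbol\gamma,t)$ count the observations in the cap with centre $\boldsymbol\gamma$ and $\nu_q$-measure $t$. The $\mathrm R_t$ test rejects for large values of
$$P^{\mathrm R_t}_{n,q}=\frac1n\int_{\Omega_q}\big(N_n(\boldsymbol\gamma,t)-nt\big)^2\,\nu_q(\mathrm d\boldsymbol\gamma).$$
The statistic is unchanged by $t\mapsto1-t$, and $t=1/2$ gives the Ajne test.

Henceforth $q\ge2$. By Theorem 3 and Corollary 4 of GNC, this is a Sobolev statistic whose coefficient of degree $k\ge1$ is a positive multiple of $C_{k-1}^{(q+1)/2}(F_q^{-1}(t))^2$, where $C_m^\lambda$ denotes the Gegenbauer polynomial.

**Definition 1** (Exceptional triples). The $\mathrm R_t$ test *misses degree* $k$ on $\Omega_q$ if $C_{k-1}^{(q+1)/2}(F_q^{-1}(t))=0$. If, in addition, $t\in(0,1/2)$ is rational, then $(q,t,k)$ is an *exceptional triple*.

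A test that misses no degree is omnibus (GNC, Corollary 1). Conversely, suppose that degree $k$ is missed, and let $H\ne0$ be a spherical harmonic of degree $k$ with $|H|\le1$. By the Funk–Hecke formula, the density $1+H$ gives probability $t$ to every cap of area $t$. By the central limit theorem in $L^2(\nu_q)$, the statistic then converges in law to the squared norm of a centred Gaussian element. Such an element gives positive mass to every ball about the origin, so the power does not tend to one.

### 2.2 Reduction to rational zeros

For even $q$ and odd $b\ge3$, define
$$t_{q,b}:=F_q(-1/b)=\frac1{b^{q-1}}\sum_{j=q/2}^{q-1}\binom{q-1}{j}\Big(\frac{b-1}2\Big)^{j}\Big(\frac{b+1}2\Big)^{q-1-j}.\tag{1}$$
The second equality is the usual relation between the beta and binomial distributions.

**Proposition 1** (Form of the exceptions). *Suppose that the $\mathrm R_t$ test, with $t<1/2$, misses degree $k$ on $\Omega_q$, $q\ge2$. Then $k\ge3$, and:*

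*i. if $q$ is odd, $t$ is transcendental;*

*ii. if $q$ is even and $t$ is rational, $t=t_{q,b}$ for some odd $b\ge3$.*

### 2.3 Non-omnibus tests

**Proposition 2** (Examples). *The exceptional triples with $k\le4$ are exactly the triples $(q,t_{q,b},k)$ with $b\ge3$ odd and*
$$k=3,\quad q=b^2-3,\qquad\text{or}\qquad k=4,\quad q=3b^2-5.\tag{2}$$
*Moreover, $(q,t_{q,21},5)$ is exceptional for $q=238$ and $q=2396$.*

**Remark 1.** The first example is $t_{6,3}=17/81$. On $\Omega_6$, the density $1+3\sqrt3\,x_1x_2x_3$ gives probability $17/81$ to every cap of that area.

**Remark 2.** These examples are elementary to verify. The two with $k=5$ come from quartics whose squared zeros are rational, a class determined by Bannai et al. (2025). The difficulty lies in excluding the higher degrees.

## 3 The extent of omnibusness

### 3.1 Omnibus tests

**Theorem 1** (Omnibusness for rational areas). *Let $q\ge2$, and let $t\in(0,1/2)$ be rational with reduced denominator $D$. The $\mathrm R_t$ test is omnibus on $\Omega_q$ in each of these cases:*

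*i. $q$ is odd or $D$ is even;*

*ii. $q\le21$ and $(q,t)\ne(6,17/81)$;*

*iii. $D<3^{21}$ and $(q,t)\neq(6,17/81)$;*

*iv. $t=1/D$.*

*The limits in ii and iii are sharp: $(22,t_{22,3},4)$ is exceptional and $t_{22,3}$ has denominator $3^{21}$.*

**Remark 3.** The choice $t=1/3$ is therefore omnibus in every dimension except $q=1$. Coefficients of projected-ecdf statistics are mixtures of Rothman coefficients (GNC, Corollary 2). Hence the same conclusion holds for the uniform weight on any grid $\{1/j,\ldots,(j-1)/j\}$ with $j\ge3$.

### 3.2 A lower bound on the dimension

On the circle, a rational $t$ misses infinitely many degrees. For $q\ge2$, any prescribed degree $k\ge3$ is missed by some real $t<1/2$. A rational $t$ can do so only in a very high dimension.

**Theorem 2** (Lower bound). *There are absolute constants $C_0,c_0>0$ such that every exceptional triple $(q,t,k)$ satisfies*
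$$k\le C_0\frac{\log q}{\log\log q},\qquad\text{and hence}\qquad q\ge k^{c_0k}.$$

The proof compares the real and $p$-adic sizes of the derivative of the polynomial at its zero. This is close in spirit to the resultant comparison of Deng (2026). Uniformity in $q$ comes from an estimate of the type of Dwork and Robba (1980), which is free of $q$ at every prime not dividing $b(b^2-1)$.

### 3.3 Counting the exceptions

**Theorem 3** (Near-completeness of the two families).

*i. The number of exceptional triples with $q\le Q$ outside the families (2) is $O(\log^5Q)$.*

*ii. The number of dimensions $2\le q\le Q$ in which some rational $t\ne1/2$ gives a non-omnibus test is*
$$\frac12\Big(1+\frac1{\sqrt3}\Big)\sqrt Q+O(\log^5Q).$$

*iii. If the abc conjecture holds, only finitely many exceptional triples lie outside (2).*

## 4 Closing remarks

The omnibusness criterion of GNC cannot be improved to the statement that all rational $t\neq1/2$ are admissible when $q\ge2$. That statement is nevertheless true outside a sparse set of dimensions, which Theorem 3 determines up to a polylogarithmic number of elements.

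We have not proved unconditionally that $k$ is bounded, and we know no exceptional triple with $k\ge6$. Also, our results concern consistency only. On $\Omega_6$, the value $t=0.21$ is omnibus, but its coefficient of degree three is very small because $17/81\approx0.2099$. Useful lower bounds for the nonzero coefficients are a natural next question.

## A Proofs

For $q=2a$ and $k\ge3$, write
$$m:=k-1=2r+\delta,\quad\delta\in\{0,1\},\quad c:=\delta+\tfrac12,\quad s:=a+r,\quad N:=a+m,\quad h:=2s+2c.$$
Note that $h$ is odd. Let $(x)_j$ be the rising factorial, $v_p$ the $p$-adic valuation, and $|x|_p=p^{-v_p(x)}$. The polynomial $C_m^{a+1/2}(x)$ is a nonzero multiple of $x^\delta Y(x^2)$, where
$$Y(z):={}_2F_1(-r,s+c;c;z)=\sum_{j=0}^r(-1)^j\binom rj\frac{(s+c)_j}{(c)_j}z^j.\tag{3}$$
The zeros of $Y$ are simple and lie in $(0,1)$. We often use that, in a vanishing sum, the least valuation is attained at least twice. Facts (F1)–(F4) are stated in Appendix B, and Lemmas 1–3 are proved in Appendix C.

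### A.1 Proofs of Section 2

*Proof of Proposition 1.* The number $x=F_q^{-1}(t)\in(-1,0)$ is a zero of $C_{k-1}^{(q+1)/2}\in\mathbb Q[x]$. Hence it is algebraic, and $k\ge3$.

Let $q$ be odd and $x=\cos\theta$. We have $F_1(x)=1-\theta/\pi$ and
$$F_q(x)=F_{q-2}(x)+\frac{x(1-x^2)^{q/2-1}}{(q-2)\,\mathrm B\big(\frac12,\frac{q-2}2\big)}.$$
The denominators are positive rational multiples of $\pi$. Thus $\beta:=\pi(t-1)+\theta$ is a nonempty sum of negative algebraic numbers. If $t$ were algebraic, $\beta$ would be a nonzero linear combination, with algebraic coefficients, of the logarithms $\mathrm i\pi$ and $\mathrm i\theta$ of algebraic numbers. This contradicts (F1).

Let $q$ be even and $t$ rational. Then $F_q\in\mathbb Q[x]$. Each conjugate $x'$ of $x$ is a Gegenbauer zero, so it lies in $(-1,1)$, and it satisfies $F_q(x')=t$. Since $F_q$ is strictly increasing there, $x'=x$. Hence $x$ is rational.

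The last step is known (see Bannai et al., 2025, Lemmas 3.3 and 3.4), and we include its short proof. The coefficients in (3) are $2$-integral, and the first and last are $2$-adic units, so $v_2(x)=0$. For odd $p$, we have $v_p((c)_j)\le v_p((2j+1)!)\le j$. If $v_p(x)>0$, every nonconstant term of $Y(x^2)$ would have positive valuation. Therefore $x=-1/b$ with $b\ge3$ odd. ∎

*Proof of Proposition 2.* For $k=3,4,5$, the polynomial (3) is, respectively,
$$1-(q+3)z,\qquad1-\tfrac13(q+5)z,\qquad1-2(q+5)z+\tfrac13(q+5)(q+7)z^2.$$
The first two give (2), by Proposition 1. The third vanishes at $z=1/441$ for the two stated dimensions, because
$$441^2-486\cdot441+81\cdot245=0=441^2-4802\cdot441+2401\cdot801.\qquad∎$$

### A.2 Proofs of Section 3

Throughout, $(q,t,k)$ is exceptional. Thus $q=2a$, $t=t_{q,b}$, and $Y(z_0)=0$ for $z_0:=b^{-2}$.

*Proof of Theorem 1.* Part *i* follows from Proposition 1 and (1).

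*Step 1: the possible small dimensions.* Expanding (3) about $z=1$ gives
$$\sum_{i=0}^rT_i=0,\qquad T_i:=\binom ri\frac{(s+c)_i}{(a+1)_i}(z_0-1)^i,\qquad T_0=1.\tag{4}$$
Since $8\mid b^2-1$, we have $v_2(T_i)\ge2i-v_2((a+1)_i)$. Therefore $4^i\mid(a+1)_i$ for some $i\ge1$.

If $\sigma$ denotes the binary digit sum, then $v_2((a+1)_i)=i+\sigma(a)-\sigma(a+i)$. For $a\le33$, this forces $i\le3$ or $a=31$. Checking $i=1,2,3$ shows that
$$a\le33\quad\Longrightarrow\quad a\in\{3,7,11,14,15,19,23,27,29,30,31\}.\tag{5}$$

*Step 2: if $a\in\{3,7\}$, then $b=3$.* Suppose that an odd prime $p$ divides $b^2-1$. As $(s+c)_i/i!$ is $p$-integral,
$$v_p(T_i)\ge i-v_p\binom{a+i}{i}.$$
By (F2), $v_p(T_i)\le0$ with $i\geq1$ requires both $p^i\mid\binom{a+i}i$ and $p^i\le a+i$. The only possibility is $(a,p,i)=(7,3,2)$, and then (4) requires $T_2\equiv-1\pmod3$. However,
$$T_2=\binom r2\binom{s+c+1}{2}\Big(\frac{z_0-1}6\Big)^2,$$
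and each factor is $0$ or $1$ modulo $3$. Hence $b^2-1$ is a power of two, so $b=3$.

*Step 3: the case $(a,b)=(7,3)$ is impossible.* Here
$$v_2(T_i)=v_2\binom ri+i-3+\sigma(7+i).$$
This is positive for $i\ge2$. So $T_1$ is a unit, which means $r=2\rho$ with $\rho$ odd. Then $4\mid\binom r3$, and $v_2(T_i)\ge4$ for all $i\ge3$. Multiplying (4) by $9$ gives
$$9-\rho h+2\rho(2\rho-1)h(h+2)\equiv0\pmod{16},\qquad h=4\rho+15+2\delta.$$
The left side is congruent to $1+3\rho$ if $\delta=0$, and to $1-7\rho$ if $\delta=1$. Therefore $m\equiv20$ or $29\pmod{64}$.

Inequality (7) in Lemma 2, with $\omega=2$, gives $3^{m/2}<(m+7)^{12}/100$. This fails for $m\ge100$, so $m\in\{20,29,84,93\}$.

Finally, expanding $C_m^{15/2}(1/3)=0$ from its leading term gives, with $L:=2m+13$,
$$\sum_{i=0}^r\frac{m!}{2^i\,i!\,(m-2i)!}\cdot\frac{(-9)^i}{L(L-2)\cdots(L-2i+2)}=0.$$
The first fraction is an integer. So $9^i$ divides $L(L-2)\cdots(L-2i+2)$ for some $i\ge1$. For $L\in\{53,71,181,199\}$ we have $9\nmid L(L-2)$, which excludes $i\le2$. All factors are positive and below $3^5$, so the product has $3$-adic valuation at most $4+v_3((i-1)!)$. This is less than $2i$ for $i\ge3$, a contradiction.

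Steps 1–3 prove part *ii*.

*Step 4: denominators.* By (1) and the complementary binomial sum, $((b-1)/2)^a$ divides the reduced numerator of $t$, and $((b+1)/2)^a$ divides that of $1-t$. In particular, $D>((b+1)/2)^a\ge2^a$.

Suppose that $a\ge11$ and $D\le3^{21}$. Then $a\le33$, so (5) applies. Integrating the density of $F_q$ gives
$$\frac12-t=\pm\frac{(2a-1)\binom{2a-2}{a-1}}{(2b)^{2a-1}}\,S,\qquad S:=\sum_{i=0}^{a-1}\binom{a-1}i\frac{(-b^2)^i}{2a-1-2i}.$$
Fix a prime $p\mid b$. The term $i=0$ of $S$ has valuation at most zero. By (5), all other terms have positive valuation, except for $i=1$ in two cases:

- If $a=15$, $p=3$, and $v_3(b)=1$, then $v_3(S)=-1$.
- If $a=14$, $p=5$, and $v_5(b)=1$, the bound on $D$ forces $b=5$. The first two terms sum to $-350/27$ and the rest have valuation at least three, so $v_5(S)=2$.

Thus $v_p(S)\le2$ in every case. For $a\ge14$, (F2) yields $D\ge p^{2a-3}/(2a-1)\ge3^{22}$, a contradiction.

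For $a=11$, we have $v_p(21S)=0$ and $\binom{20}{10}=2^2\cdot11\cdot13\cdot17\cdot19$. Hence $D\ge3^{21}$, with equality when $b=3$. This proves part *iii* and, with Proposition 2, the sharpness statement.

*Step 5: unit fractions.* If $t=1/D$, the divisibilities in Step 4 give $b=3$ and $D=3^e$, with $1\le e\le2a-1$ and $2^a\mid3^e-1$. Since $v_2(3^e-1)\le2+v_2(e)$, we obtain $2^{a-2}\le2a-1$. So $a\le5$, which contradicts part *ii*. ∎

*Proof of Theorem 2.* By Theorem 1, $q\ge6$. All implied constants below are absolute.

*Case $b\ge5$.* Lemma 2 gives $b^{2r-1}\le12^r(2N)^{2\omega}$. We have $12<b^{1.6}$, and $\omega=O(\log b/\log\log b)$ by (F3). Therefore
$$r=O\Big(1+\frac{\log N}{\log\log b}\Big).$$
Since $N=a+m$, this first gives $m=O(\log q)$ and $N=O(q)$. By Lemma 3, $b^2\ge q/(8r)$, so $\log\log b\ge\frac12\log\log q$ for large $q$. Substituting this proves the first inequality of the theorem.

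*Case $b=3$.* We show that $r$ is bounded. Lemma 3 gives $s\le36r$, so $N=O(r)$. By Lemma 2,
$$\log E\ge r\log(9/4)-O(\log r).$$

Let $r$ be large, and let $p\in(r/2,r]$ be a prime with $|Y'(z_0)|_p<1$. Since $\|Y\|_p\ge1$, Lemma 1 shows that $\|Y\|_p=1$ and that $Y^{[j]}(z_0)\equiv0\pmod p$ for all $j<p$. Thus
$$Y(z)\equiv(z^p-z_0)U(z)\pmod p,\qquad\deg U\le r-p<p.$$
As $Y(0)=1$, the coefficient of $z^p$ in $Y$ is congruent to $-1/z_0=-9$.

We compute that coefficient from (3). First, $\binom rp\equiv1\pmod p$. Next, $(s+c)_p/(c)_p$ is a quotient of two products of $p$ consecutive odd integers, each covering all residues modulo $p$. The multiple of $p$ in the denominator is $p$ itself. The one in the numerator is $\ell p$, where $h\le\ell p<h+2p$. The coefficient is therefore congruent to $-\ell$.

Since $h\le72r+3$, we have $\ell<152$. For large $r$ it follows that $\ell=9$, that is, $p\in[h/9,h/7)$. The part of this interval inside $(0,r]$ has length at most $2r/9$. All other primes in $(r/2,r]$ contribute factors at most one to $E$. Lemma 1 and (F3) now give
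$$\log E\le\big(\tfrac12+\tfrac29+o(1)\big)r.$$
As $13/18<0.73$ and $\log(9/4)>0.81$, the number $r$ is bounded.

The first inequality implies $k=O(\log q)$, and hence $\log k=O(\log\log q)$. So $k\log k=O(\log q)$, which is the second. ∎

*Proof of Theorem 3.* Fix $k\ge5$, so that $r\ge2$. An exceptional triple is determined by the integer point $(s,b^2)$ on the curve $\Phi=0$ of Lemma 3. If $q\le Q$, Theorem 2 gives $r=O(\log Q)$, and Lemma 3 gives $b^2\le r(2s+1)=Q^{O(1)}$. Summing the bound $2r^3$ of that lemma over $O(\log Q)$ dyadic intervals and $O(\log Q)$ degrees proves part *i*.

The families (2) contain $\frac12\sqrt Q+O(1)$ and $\frac12\sqrt{Q/3}+O(1)$ dimensions up to $Q$. Their common dimensions come from the Pell equation $b_1^2-3b_2^2=-2$, so there are $O(\log Q)$ of them. This proves part *ii*.

For part *iii*, let $r\ge2$ and let $p>2r+1$ be prime. If $p\mid h$, the term $j\ge1$ of (3) at $z_0$ has valuation $v_p(h)-2jv_p(b)$. The sum can vanish only if $v_p(h)=2rv_p(b)$.

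By Pfaff's transformation, $Y(z_0)=0$ is also equivalent to
$$\sum_{j=0}^r\binom rj\frac{s(s-1)\cdots(s-j+1)}{(c)_j\,(1-b^2)^j}=0.$$
If $p\mid s$, the same argument gives $v_p(s)=rv_p(b^2-1)$.

By (F2) and Theorem 2, the product of the primes dividing $6sh$ is thus at most
$$3^{2r+1}s^{1/r}h^{1/(2r)}\le h^{3/4+o(1)}\qquad(h\to\infty).$$
Apply the abc conjecture to $2s+2c=h$, where $2c\in\{1,3\}$, after removing a possible common factor $3$. It bounds $h$, and hence $q$, $k$, and $b$. ∎

## B Required results

Besides standard hypergeometric identities, we use the following facts.

**(F1)** A nonzero linear combination of logarithms of algebraic numbers, with algebraic coefficients, is transcendental (Baker, 1975, Chapter 2).

**(F2)** We have $\operatorname{lcm}(1,\ldots,j)\le3^j$ (Hanson, 1972). Both $\binom ji$ and $j\binom{j-1}{i}$, when nonzero, divide this least common multiple. So their prime-power divisors are at most $j$.

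**(F3)** The sums $\sum_{p\le x}\log p$ and $\sum_{p\le x}\lfloor\log_px\rfloor\log p$ both equal $x+o(x)$. An integer $j\ge3$ has $O(\log j/\log\log j)$ distinct prime factors.

**(F4)** Let $R(u):=P_m^{(a,a)}(1-2u)$ be the shifted Jacobi polynomial, which is orthogonal for the weight $u^a(1-u)^a$ on $[0,1]$. If $R(u_0)=0$, the formula for the Gauss–Jacobi weights (Szegő, 1975, equation (15.3.1)) reads
$$u_0(1-u_0)R'(u_0)\int_0^1\frac{R(u)}{u-u_0}\,u^a(1-u)^a\,\mathrm du=\binom{2N}{m}\Big/\binom{2N}{N}.$$

## C Auxiliary results

We keep the notation of Appendix A and assume that $Y(z_0)=0$, where $z_0=b^{-2}$ and $b\ge3$ is odd. A prime is *regular* if it does not divide $b(b^2-1)$. Regular primes are odd. Let $\omega$ be the number of non-regular primes.

Write $f^{[j]}:=f^{(j)}/j!$. The Gauss norm $\|f\|_p$ of a polynomial is the largest $p$-adic absolute value of its coefficients. It extends to a multiplicative ultrametric norm on $\mathbb Q(z)$.

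The first lemma is an instance of the Dwork–Robba bound, which we prove directly.

**Lemma 1.** *For every regular $p$ and $j\ge1$,*
$$|Y^{[j]}(z_0)|_p\le p^{\lfloor\log_pj\rfloor}|Y'(z_0)|_p.$$
*Consequently, $|Y'(z_0)|_p\ge p^{-\lfloor\log_pr\rfloor}\|Y\|_p$.*

*Proof.* The polynomial $Y$ solves
$$z(1-z)f''+\big(c-(a+c+1)z\big)f'+r(s+c)f=0,$$
whose Wronskian is $W=z^{-c}(1-z)^{-a-1}$. Repeated differentiation gives $A_j,B_j\in\mathbb Q[z,1/(z(1-z))]$ such that $f^{[j]}=A_jf+B_jf'$ for every solution $f$.

On a subinterval of $(0,1)$ where $Y\ne0$, a second solution is $Y\tau$, with $\tau'=W/Y^2$. Thus $B_jW=Y(Y\tau)^{[j]}-Y\tau Y^{[j]}$. Leibniz's rule gives the identity of rational functions
$$B_j=\sum_{i=1}^j\frac1i\,Y\,Y^{[j-i]}\,\frac{(WY^{-2})^{[i-1]}}{W}.$$

The inequality $\|f^{[l]}\|_p\le\|f\|_p$ is clear for polynomials. It extends to their reciprocals by induction from $f\cdot f^{-1}=1$. Also $\|W^{[l]}/W\|_p\le1$, since binomial coefficients with upper entry $-c$ or $-a-1$ are $p$-integral. Therefore
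$$\|B_j\|_p\le\max_{i\le j}|i|_p^{-1}=p^{\lfloor\log_pj\rfloor}.$$

Both $z_0$ and $1-z_0$ are $p$-adic units, so $|B_j(z_0)|_p\le\|B_j\|_p$. The first claim follows from $Y^{[j]}(z_0)=B_j(z_0)Y'(z_0)$. The second follows because translation by $z_0$ preserves the Gauss norm. ∎

**Lemma 2.** *Let $E:=\prod_{p\text{ regular}}|Y'(z_0)|_p^{-1}$. Then $E\le3^r$, and*
$$b^{m-1}\le4^r(2N)^{2\omega}E,\tag{6}$$
$$b^{m-1}\le N(2N)^{2\omega}\binom Na3^r.\tag{7}$$

*Proof.* The bound on $E$ follows from Lemma 1, (F2), and $Y(0)=1$.

Put $x=1-2u$. The polynomial $R(u)$ of (F4) is the coefficient of $w^m$ in $(1+xw-u(1-u)w^2)^N$. Hence $R\in\mathbb Z[u]$, $R(0)=\binom Na$, and
$$R(u)=(-4)^{-r}\kappa\,G(x),\qquad G(x):=x^\delta Y(x^2),$$
where $\kappa=\binom Nr$ if $\delta=0$, and $\kappa=N\binom{N-1}r$ if $\delta=1$. Let $u_0:=(b-1)/(2b)$, whose reduced denominator is $b$. We bound every absolute value of the nonzero rational number $R'(u_0)$ from below.

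*The real absolute value.* By the Gegenbauer differential equation, Sonin's function
$$m(m+2a+1)G(x)^2+(1-x^2)G'(x)^2$$
has derivative $(4a+2)xG'(x)^2$. It is at least one at $x=0$. Therefore $|G'(1/b)|\ge1$, and $|R'(u_0)|\ge\kappa4^{-r}$.

*Non-regular primes.* Let $I$ be the integral in (F4). By Gauss's lemma, $R(u)/(u-u_0)\in b\,\mathbb Z[u]$. By orthogonality,
$$u_0^mI=\int_0^1u^m\frac{R(u)}{u-u_0}\,u^a(1-u)^a\,\mathrm du.$$
Both integrands have degree below $2N$. Using the definition of $I$ if $p\nmid b$, and the last identity if $p\mid b$, we obtain $|I|_p\le2N|b|_p^{m+1}$.

By (F2), the right side of (F4) has $p$-adic absolute value at least $1/(2N)$. Also $|u_0(1-u_0)|_p\le|b|_p^{-2}$. Hence
$$|R'(u_0)|_p\ge(2N)^{-2}|b|_p^{1-m}.$$

*Regular primes.* Here $|R'(u_0)|_p=|\kappa Y'(z_0)|_p$.

The product of all these absolute values is one, so
$$b^{m-1}\le\frac{4^r}{\kappa}(2N)^{2\omega}\prod_{p\text{ regular}}|\kappa Y'(z_0)|_p^{-1}.$$
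Since $\kappa$ is a positive integer, (6) follows.

For (7), note that $\kappa\ge\binom{2r}r\ge4^r/N$. For odd $p$, we also have
$$|\kappa|_p\|Y\|_p\ge|\kappa Y(1)|_p=\Big|\binom Na\Big|_p.$$
By Lemma 1 and (F2), the product over regular primes is then at most $\binom Na3^r$. ∎

The last lemma uses the recurrence of the Meixner polynomials and the lattice-triangle argument of Jarník (1926). For fixed $r$ and $c$, regard
$$\Phi(s,y):=\sum_{j=0}^r(-1)^j\binom rj\frac{(s+c)_j}{(c)_j}\,y^{r-j}$$
as a polynomial of total degree $r$ in two independent variables. The equation $Y(z_0)=0$ says that $\Phi(s,b^2)=0$.

**Lemma 3.** *We have $s/(4r)\le b^2\le r(2s+1)$. If $r\ge2$ and $V\ge2$, the curve $\Phi=0$ has at most $2r^3$ integer points with $V\le y<2V$.*

*Proof.* For $s=a+r$, the roots in $y$ are positive and sum to $r(s+c)/c$. This gives the upper bound on $b^2$.

Gauss's contiguous relation shows that $\Psi_j:=(c)_j\,y^j\,{}_2F_1(-j,s+c;c;1/y)$ satisfies
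$$\Psi_{j+1}=\Big\{(2j+c)\big(y-\tfrac12\big)-s-\tfrac c2\Big\}\Psi_j-j(j+c-1)\,y(y-1)\,\Psi_{j-1}.$$
Let $\boldsymbol\Delta:=\operatorname{diag}(2j+c)_{j=0}^{r-1}$. Let $\mathbf O$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $o_j:=\sqrt{j(j+c-1)}$, $1\le j<r$. For $y\ge1$, the recurrence shows that $\Phi(s,y)=0$ exactly when $s+c/2$ is an eigenvalue of
$$\big(y-\tfrac12\big)\boldsymbol\Delta+\sqrt{y(y-1)}\,\mathbf O.$$
Both $\boldsymbol\Delta$ and $\mathbf O$ have operator norm at most $2r$. Hence $s\le4ry$, which is the lower bound on $b^2$.

For $y\ge2$, we have $0\le y-\frac12-\sqrt{y(y-1)}\le1/(4y)$. By Weyl's inequality, one of the $r$ eigenvalues $\lambda$ of $\boldsymbol\Delta+\mathbf O$ satisfies
$$\Big|s+\frac c2-\Big(y-\frac12\Big)\lambda\Big|\le\frac r{2y}.\tag{8}$$

We claim that the curve contains no line when $r\ge2$. It contains no line of constant $y$, since $\Phi$ has degree exactly $r$ in $s$. By (8), letting $y\to\infty$, any other line in it has the form $s+c/2=(y-\frac12)\lambda$. Then $\lambda$ is an eigenvalue of $\boldsymbol\Delta+\eta\mathbf O$ for all $\eta\in[0,1)$. At $\eta=0$ it is a simple eigenvalue $2j+c$, whose perturbation is
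$$2j+c+\tfrac12\big(o_j^2-o_{j+1}^2\big)\eta^2+O(\eta^3),\qquad o_0:=o_r:=0.$$
The quadratic coefficient is nonzero because $0<o_1<\cdots<o_{r-1}$. This contradiction proves the claim. Each line therefore meets the curve in at most $r$ points.

By (8), the points with $V\le y<2V$ lie in $r$ parallelograms of area $r$. Cut each into $2r$ parallelograms of area $1/2$. A triangle inside one piece has area at most $1/4$, so the integer points of that piece are collinear. Each of the $2r^2$ pieces thus contains at most $r$ integer points of the curve. ∎

## References

Baker, A. (1975). *Transcendental Number Theory*. Cambridge University Press.

Bannai, E. and Damerell, R. M. (1979). Tight spherical designs, I. *J. Math. Soc. Japan*, 31:199–207.

Bannai, E., Kurihara, H., and Nozaki, H. (2025). On the existence and non-existence of spherical $m$-stiff configurations. arXiv:2504.17184.

Bilyk, D., Mastrianni, M., and Steinerberger, S. (2023). Single radius spherical cap discrepancy via gegenbadly approximable numbers. arXiv:2308.00694.

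Deng, Z. (2026). A proof of the irreducibility conjecture for Legendre polynomials. arXiv:2609.22336.

Dwork, B. and Robba, P. (1980). Effective $p$-adic bounds for solutions of homogeneous linear differential equations. *Trans. Amer. Math. Soc.*, 259:559–577.

García-Portugués, E., Navarro-Esteban, P., and Cuesta-Albertos, J. A. (2020). On a projection-based class of uniformity tests on the hypersphere. arXiv:2008.09897. Result numbers refer to this preprint.

Hanson, D. (1972). On the product of the primes. *Canad. Math. Bull.*, 15:33–37.

Jarník, V. (1926). Über die Gitterpunkte auf konvexen Kurven. *Math. Z.*, 24:500–518.

Nguyen-Dang, K.-H. (2026). Arithmetic of Jacobi polynomials. arXiv:2611.35364.

Render, H. (2013). Harmonic divisors and rationality of zeros of Jacobi polynomials. *Ramanujan J.*, 31:257–270.

Rothman, E. D. (1972). Tests for uniformity of a circular distribution. *Sankhyā A*, 34:23–32.

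Rubin, B. (2000). Generalized Minkowski–Funk transforms and small denominators on the sphere. *Fract. Calc. Appl. Anal.*, 3:177–203.

Schneider, R. (1970). Über eine Integralgleichung in der Theorie der konvexen Körper. *Math. Nachr.*, 44:55–75.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Ungar, P. (1954). Freak theorem about functions on a sphere. *J. London Math. Soc.*, 29:100–103.
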